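# Asynchronous Multi-Sensor Slope Change Detection: The Optimal Delay and the Price of Unknown Onsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quickest detection of a degradation that reaches the sensors of a large system at different, unknown times. The observations are normal with known pre-change parameters. After the change-point, the mean at each sensor follows its own unknown monotone path, for example a ramp with its own onset and slope. We determine the optimal detection delay to first order, uniformly in the number of sensors and in the paths, assuming only that the delay is small compared with the average run length (ARL). One empirical Bayes mixture procedure, which takes no tuning parameter besides the ARL, attains this delay. No procedure improves on it, even if it is told the paths up to a relabelling of the sensors (and up to signs, when the direction of change is unknown). We then find the price of asynchrony. Relative to a simultaneous change that puts the same energy into each sensor, the delay grows by a factor of at most $1.0263$ for slope changes and at most $1+e^{-2}$ for arbitrary monotone paths. Both constants have closed forms, and both are best possible when the direction of change is known.

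## 1 Introduction

Engines, production lines and power networks are monitored by many sensors at once, and a fault in such a system usually develops gradually. It is first felt by a few sensors and later spreads to others, and each reading drifts at its own rate. The operator wants an alarm soon after the fault begins, subject to a limit on false alarms.

Cao, Xie and Gebraeel [4] modelled degradation as a slope change in an unknown subset of $N$ data streams. They extended the mixture procedure of Xie and Siegmund [21] to this model and studied its optimality for fixed $N$. Their model assumes that all affected sensors begin to drift at the same instant and that the drift is exactly linear. Their procedure needs a guess $p_0$ of the affected fraction. They left delays across sensors for future work, and they proposed, without analysis, to choose $p_0$ by empirical Bayes.

Existing theory treats these difficulties separately. For fixed $N$, unequal onsets are allowed in [9, 17], and first-order optimality for non-stationary changes with unknown parameters is proved in [15, 12]. In that regime the unknown subset and onsets cost nothing to first order, which is no longer true in a large system. For large $N$, Chan [5] found the optimal delay for a simultaneous mean shift of common size in a sparse set of streams, with the sparsity and $\log \mathrm{ARL}$ calibrated as powers of $N$. He examined staggered onsets by simulation. Gong, Kipnis and Xie [7] obtained related results for higher criticism. Chen, Wang and Samworth [6] treated general simultaneous mean shifts up to logarithmic factors.

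In this paper we solve the combined problem to first order. Each sensor may have its own onset and its own monotone path, and $N$ may be in any relation to the ARL. We show that the optimal delay is the time at which an explicit mixture information crosses a threshold, and we construct one procedure that attains it for every configuration and every moment of the delay. In particular, this procedure is asymptotically at least as fast as every procedure that treats the sensors symmetrically. We then show that unknown onsets cost at most 2.63% for slope changes and at most 13.54% for general monotone paths, whatever the number of sensors.

The benchmark, an observer who knows the parameters but not their labels, comes from Robbins' compound decision theory [20]. The procedure is a penalized form of the nonparametric mixture likelihood of Kiefer and Wolfowitz [13]. The main new tool is an exchange inequality: for monotone paths, a slightly longer observation time pays both for a loss of amplitude and for a reduction to bounded dimension, uniformly in $N$. The lower bound also compares a permutation mixture with its i.i.d. version. Han and Niles-Weed [10] obtained dimension-free comparisons of this kind, which for normal observations apply to bounded means. We need, and prove, one for unbounded means.

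Section 2 formulates the problem and Section 3 defines the procedure. Section 4 bounds its ARL and delay. Section 5 establishes optimality and the price of asynchrony. Section 6 gives examples, and Section 7 discusses what remains open. The proofs are in the appendix.

## 2 Assumptions and formulation

There are $N$ sensors, whose observations have been standardized by their known pre-change means and variances. A *configuration* is a list $f=(f_1,\dots,f_N)$ of nondecreasing functions on $\mathbb Z$ with $f_n(j)=0$ for $j\le 0$. The leading example is the asynchronous slope change
$$f_n(j)=c_n(j-d_n)_+,\qquad c_n\ge0,\ d_n\ge 0. \tag{1}$$
An unaffected sensor has $f_n\equiv0$.

We treat two cases together. If the direction of change is *known*, let $\mathbb S=\{+1\}$. If it is *unknown*, let $\mathbb S=\{+1,-1\}$. Put $k=|\mathbb S|$. Let $[f]$ be the set of all lists $g=(\sigma_nf_{\pi(n)})_{n\le N}$, where $\pi$ is a permutation and $\sigma_n\in\mathbb S$. The observations $y_{n,i}$ are independent, with
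$$
\begin{aligned}
\mathbb P_\infty:&\quad y_{n,i}\sim\mathcal N(0,1),\\
\mathbb P_\kappa^g:&\quad y_{n,i}\sim\mathcal N(g_n(i-\kappa),1).
\end{aligned}
$$
The change-point $\kappa\ge0$, the configuration $f$ and the member $g\in[f]$ are all unknown. The model of [4] is (1) with $d_n=0$ and unknown direction. We write $\mathcal F_t$ for the information available at time $t$. For $\gamma\ge1$, let $C(\gamma)$ be the class of stopping times $T\ge1$ with $\mathbb E_\infty T\ge\gamma$.

Let $\mu$ denote the standard normal measure in any dimension. For a vector $v$ and a list of vectors $\mathbf v=(v_1,\dots,v_N)$, define
$$
\ell_v(x)=\frac1k\sum_{\sigma\in\mathbb S}e^{\sigma\langle v,x\rangle-|v|^2/2},\qquad 
L_{\mathbf v}=\frac1N\sum_{n=1}^N\ell_{v_n},\qquad 
J(\mathbf v)=N\int L_{\mathbf v}\log L_{\mathbf v}\,d\mu .
$$
Thus $J/N$ is the Kullback–Leibler (KL) information in one sensor drawn at random. Write $f_n^t=(f_n(1),\dots,f_n(t))$ and $f^t=(f^t_n)_{n\le N}$. The optimal delay will turn out to be
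$$\tau=\tau(f,\gamma)=\min\{t\ge1:\ J(f^t)\ge\log(\gamma/t)\}. \tag{2}$$

**Remark 1 (Symmetric procedures).** Call a procedure *symmetric* if it is unchanged when the streams are permuted or multiplied by signs in $\mathbb S$. The mixture generalized likelihood ratio procedure of [4] is symmetric for every $p_0$. A symmetric procedure has the same delay at all $g\in[f]$, so for such procedures a lower bound on the worst case over $[f]$ holds at every single $g$.

## 3 Detection procedure

Instead of fixing $p_0$ and a signal shape, we estimate the distribution of the paths across the sensors. For a time $t$, a block length $h$ and a number of blocks $m$, summarize sensor $n$ by the vector $X_n^{t,h,m}\in\mathbb R^m$ with coordinates
$$h^{-1/2}\sum_{i=1}^h y_{n,\,t-mh+(l-1)h+i},\qquad l=1,\dots,m .$$

For an integer $R\ge2$, define a grid and a set of weights by
$$
\mathcal Z=\{z\in R^{-10}\mathbb Z^m:\ z\ge0,\ 0<|z|\le 2R\},\qquad
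\mathcal P=\Big\{p\in[0,1]^{\mathcal Z}:\ \sum_z p_z\le\min(1,e^R/\sqrt N)\Big\}.
$$
Signals outside the grid are covered by one diffuse component,
$$\ell_\infty(x)\propto\exp\{(1-R^{-2})|x_\circ|^2/2\},\qquad \int\ell_\infty\,d\mu=1 .$$
Here $x_\circ=x$ if the direction is unknown, and $x_\circ$ is the coordinatewise positive part of $x$ if it is known. Put
$$Q_p=1+\sum_{z\in\mathcal Z}p_z(\ell_z-1),\qquad L_p=\frac{NQ_p+\ell_\infty}{N+1}.$$
For data $X=(X_1,\dots,X_N)$ in $\mathbb R^m$, let
$$
\Lambda_{m,R}(X)=\max_{p\in\mathcal P}\sum_{n=1}^N\log L_p(X_n),\qquad
S_m(X)=\sup_{R\ge2}\Big\{\frac{R-1}{R+1}\Lambda_{m,R}(X)-R^{18m}\Big\}.
$$
The *empirical Bayes mixture procedure* is
$$T_{\rm EB}=\inf\{t:\ S_m(X^{t,h,m})\ge b_h\text{ for some }m,h\}. \tag{3}$$
In (3), $h$ ranges over the powers of two $1,2,4,\dots$ that divide $t$ and do not exceed $\gamma$, we require $1\le m\le t/h$, and
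$$b_h=\log(\gamma/h)+2\log\{1+\log(\gamma/h)\}.$$

**Remark 2 (Computation).** Each $\Lambda_{m,R}$ is the maximum of a concave function over a simplex. Since $\Lambda_{m,R}\le\frac12\sum_n|X_n|^2$, only finitely many $R$ can trigger an alarm. The mesh and the penalty are chosen to keep the proofs short and are far too conservative for practice.

**Remark 3 (Relation to earlier mixtures).** The term $\ell_\infty$ plays the role of $\exp(U^2/2)$ in [21, 4]. A variance-inflated component and the scale $N^{-1/2}$ for the weights also appear in [5].

## 4 Theoretical properties of the detection procedure

**Average run length (ARL).** The false alarm guarantee is non-asymptotic.

**Theorem 1 (ARL of $T_{\rm EB}$).** *For all $N$, $\gamma$ and $t\ge0$, we have $\mathbb P_\infty\{T_{\rm EB}\le t\}\le t/(2\gamma)$. In particular, $T_{\rm EB}\in C(\gamma)$.*

**Expected detection delay (EDD).** The next bound holds for every change-point and every pre-change history.

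**Theorem 2 (Delay of $T_{\rm EB}$).** *For every $\varepsilon\in(0,1)$ there is a constant $M$, depending only on $\varepsilon$, with the following property. For all $N$, $f$ and $\gamma$ with $\gamma\ge M\tau$, all $g\in[f]$ and all $\kappa\ge0$,*
$$\mathbb P^g_\kappa\big\{T_{\rm EB}-\kappa>j\lceil(1+\varepsilon)\tau\rceil\ \big|\ \mathcal F_\kappa\big\}\le\varepsilon^j,\qquad j=1,2,\dots$$
*In particular, the EDD is at most $\lceil(1+\varepsilon)\tau\rceil/(1-\varepsilon)$.*

The proof spends the extra time $\varepsilon\tau$ to replace the paths by a bounded number of block sums and to gain a fixed factor in amplitude (Lemma 4). That gain absorbs the cost of estimating the mixture (Lemmas 5 and 6).

## 5 Optimality

**Optimality criteria.** As in [4], we use the moment versions of the criteria of Lorden [16] and Pollak [19]. For $r\ge1$, let
$$
\mathrm{ESM}_r^g(T)=\sup_\kappa\operatorname{ess\,sup}\mathbb E^g_\kappa\{[(T-\kappa)_+]^r\mid\mathcal F_\kappa\},\qquad
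\mathrm{SM}_r^g(T)=\sup_\kappa\mathbb E^g_\kappa\{(T-\kappa)^r\mid T>\kappa\}.
$$
We always have $\mathrm{SM}^g_r\le\mathrm{ESM}^g_r$.

**Optimality for general monotone paths.** In the lower bound, the procedure may depend on $f$.

**Theorem 3 (General lower bound).** *For every $\varepsilon\in(0,1)$ there is a constant $M$, depending only on $\varepsilon$, with the following property. For all $N$, $f$ and $\gamma$ with $\gamma\ge M\tau$ and every $T\in C(\gamma)$, there are $\kappa\ge0$ and $g\in[f]$ such that*
$$\mathbb P^g_\kappa\{T-\kappa\le(1-\varepsilon)(\tau-1)\mid T>\kappa\}\le\varepsilon .$$

**Corollary 1 (Optimality of $T_{\rm EB}$).** *Let $r\ge1$. Along any sequence $(N,f,\gamma)$ with $\tau\to\infty$ and $\gamma/\tau\to\infty$,*
$$
\inf_{T\in C(\gamma)}\max_{g\in[f]}\mathrm{SM}^g_r(T)\ \sim\ \inf_{T\in C(\gamma)}\max_{g\in[f]}\mathrm{ESM}^g_r(T)\ \sim\ \max_{g\in[f]}\mathrm{ESM}^g_r(T_{\rm EB})\ \sim\ \tau^r .
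$$

No assumption is made on the sparsity, on the size or smoothness of the paths, or on the growth of $N$.

**The price of asynchrony.** A late onset means that a sensor has collected less energy by time $t$. It also means that the signals no longer share one matched filter. To isolate the second effect, compare $f$ with the *simultaneous* slope change whose slopes are $c_n=|f^t_n|/(\sum_{i\le t}i^2)^{1/2}$. At time $t$ this change has put the same energy as $f$ into every sensor, and its information is
$$J^\circ(t)=J\big(|f_1^t|,\dots,|f^t_N|\big).$$
Its optimal delay (2) is at most $t$ exactly when $J^\circ(t)\ge\log(\gamma/t)$. The synchronous benchmark is therefore
$$\tau^\circ=\min\{t\ge1:\ J^\circ(t)\ge\log(\gamma/t)\}.$$
Put $\beta=3-2\sqrt2$ and
$$\rho_0=1+e^{-2}=1.13533\ldots,\qquad \rho_1=1+\beta^2e^{-2\beta/3}=1.02625\ldots$$

**Theorem 4 (Price of unknown onsets).** *Parts (i) and (ii) hold for all $N$ and $\gamma$, with known or unknown direction.*

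*(i) Every configuration satisfies $\tau^\circ\le\tau\le\lceil\rho_0\tau^\circ\rceil$.*

*(ii) If every $f_n$ is convex, as in (1), then $\tau\le\lceil\rho_1(\tau^\circ+1)\rceil$.*

*(iii) If the direction is known, both constants are best possible. For every $\rho<\rho_1$ there is a sequence $(N,f,\gamma)$, with $f$ of the form (1), along which $\tau^\circ\to\infty$, $\gamma/\tau\to\infty$ and $\tau\ge\rho\tau^\circ$. The same holds for every $\rho<\rho_0$ with $f_n(j)=c_n\mathbb 1\{j>d_n\}$.*

The constants come from two filters that, after a short extra wait, perform as well as the matched filter for every onset at once. Let $\phi^0_d(u)=\mathbb 1\{u>d\}$ and $\phi^1_d(u)=(u-d)_+$.

**Lemma 1 (Universal filters).** *For $i=0,1$ there is a function $\omega_i\ge0$ on $[0,\rho_i]$ with $\int\omega_i^2=1$ and*
$$\int_0^{\rho_i}\omega_i\phi^i_d\ \ge\ \|\phi_d^i\|_{L^2[0,1]}\qquad\text{for all }d\ge0. \tag{4}$$
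*Moreover, $\omega_i=\int\phi^i_d\,\nu_i(\mathrm dd)$ almost everywhere, for a finite measure $\nu_i$ on $[0,1)$ that has an atom at $0$ and on whose support (4) is an equality.*

Explicitly, $\omega_0(u)=\frac12\max(1-u,e^{-2})^{-1/2}$. For the second filter, put $a_1=\beta$ and $a_0=\beta e^{-2\beta/3}$. Then $\omega_1$ is continuous, equals $\frac{\sqrt3}{4}(1-u)^{-1/2}$ on $[1-a_1,1-a_0]$, and is linear on either side of this interval, with $\omega_1(0)=0$ and $\omega_1(\rho_1)=(1+\sqrt2)\,\omega_1(1-a_0)$.

**Remark 4 (Replacing the triangular filter).** Suppose the triangular weights in the mixture statistic of [4] are replaced by a discretized and normalized $\omega_1$, as in the proof of Theorem 4. For a given window the null distribution does not change. After $\lceil\rho_1(t+1)\rceil$ observations of (1), the new statistic is stochastically at least as large as the old one after $t$ observations of the energy-matched simultaneous change.

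**Remark 5 (Maximin contrasts).** The weights $(1-u)^{-1/2}$ are akin to the maximin contrasts of Abelson and Tukey [1]. At a fixed sample size, the efficiency of those contrasts decays logarithmically in the sample size. Here the extra observation time removes that loss.

## 6 Examples

**A fixed number of sensors.** We have $J(\mathbf v)=\frac12\sum_n|v_n|^2-NI$, where $I\le\log(2N)$ is the mutual information between a randomly drawn signal and its observation. For the model of [4], with $\Delta^2=\sum_nc_n^2>0$ fixed and $\gamma\to\infty$, formula (2) gives $\tau\sim(6\log\gamma/\Delta^2)^{1/3}$. This is the delay found there.

**Many weak sensors.** The ratio $J/N$ does not change when a list is replicated. For a fixed list, as $\delta\to0$,
$$J(\delta\mathbf v)=\frac{\delta^{2k}}{2kN}\sum_{n,n'}\langle v_n,v_{n'}\rangle^k+o(\delta^{2k}). \tag{5}$$
This follows from three facts: $u\log u-u+1=\frac12(u-1)^2+O(|u-1|^3)$; $L_{\delta\mathbf v}-1=O(\delta^k)$ in $L^3(\mu)$; and $\int\ell_v\ell_w\,d\mu$ equals $e^{\langle v,w\rangle}$ for $k=1$ and $\cosh\langle v,w\rangle$ for $k=2$.

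For the model of [4], the leading term of (5) is about $\Delta^4t^6/(36N)$. So in the weak-signal limit, $\log\gamma$ in the previous delay formula is replaced by $\sqrt{N\log(\gamma/\tau)}$. When the onsets differ, they enter through the inner products in (5).

## 7 Discussion: the price when the direction is unknown

Theorems 1–3 and the upper bounds in Theorem 4 hold in both cases, but we have shown $\rho_0$ and $\rho_1$ to be sharp only for known direction. For unknown direction and general monotone paths, the remaining gap is small.

To see this, take steps whose squared heights are spread over the ages $a=1-d\in[\zeta,1]$ according to the measure with $\nu[x,1]=1/\{2(x+\zeta)\}$. Then
$$\int a\,d\nu=\iint\{\min(a,a')+\zeta\}^2\,d\nu\,d\nu=\frac14+\frac12\log\frac{1+\zeta}{2\zeta}.$$
This equals $1$ when $1+\zeta=(1-e^{-3/2}/2)^{-1}$. For that $\zeta$, the leading term of (5) with $k=2$ at time $1+\zeta$ equals its synchronous counterpart at time $1$. The argument for Theorem 4(iii) then shows that the sharp constant lies between $1.1255$ and $1.1354$. Its exact value, and its analogue for slope changes, remain open. So does the design of a version of $T_{\rm EB}$ with practical constants.

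## References

1. Abelson, R.P., Tukey, J.W.: Efficient utilization of non-numerical information in quantitative analysis: general theory and the case of simple order. Ann. Math. Statist. 34 (1963)
2. Anderson, T.W.: The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. Amer. Math. Soc. 6 (1955)
3. Blum, A., Kalai, A.: Universal portfolios with and without transaction costs. Mach. Learn. 35 (1999)
4. Cao, Y., Xie, Y., Gebraeel, N.: Multi-sensor slope change detection. arXiv:1509.00114
5. Chan, H.P.: Optimal sequential detection in multi-stream data. Ann. Statist. 45 (2017)
6. Chen, Y., Wang, T., Samworth, R.J.: High-dimensional, multiscale online changepoint detection. J. R. Stat. Soc. B 84 (2022)
7. Gong, T., Kipnis, A., Xie, Y.: Higher-criticism for sparse multi-stream change-point detection. arXiv:2409.15597
8. Guo, D., Shamai, S., Verdú, S.: Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory 51 (2005)
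9. Hadjiliadis, O., Zhang, H., Poor, H.V.: One shot schemes for decentralized quickest change detection. IEEE Trans. Inf. Theory 55 (2009)
10. Han, Y., Niles-Weed, J.: Approximate independence of permutation mixtures. arXiv:2408.09341
11. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58 (1963)
12. Huang, A., Lee, J., Xie, Y.: A predictive framework for non-stationary change-point detection. arXiv:2612.45359
13. Kiefer, J., Wolfowitz, J.: Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. Ann. Math. Statist. 27 (1956)
14. Lai, T.L.: Information bounds and quick detection of parameter changes in stochastic systems. IEEE Trans. Inf. Theory 44 (1998)
15. Liang, Y., Tartakovsky, A.G., Veeravalli, V.V.: Quickest change detection with non-stationary post-change observations. IEEE Trans. Inf. Theory 69 (2023)
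16. Lorden, G.: Procedures for reacting to a change in distribution. Ann. Math. Statist. 42 (1971)
17. Mei, Y.: Efficient scalable schemes for monitoring a large number of data streams. Biometrika 97 (2010)
18. Meilijson, I., Nádas, A.: Convex majorization with an application to the length of critical paths. J. Appl. Probab. 16 (1979)
19. Pollak, M.: Optimal detection of a change in distribution. Ann. Statist. 13 (1985)
20. Robbins, H.: Asymptotically subminimax solutions of compound statistical decision problems. Proc. Second Berkeley Symp. (1951)
21. Xie, Y., Siegmund, D.: Sequential multi-sensor change-point detection. Ann. Statist. 41 (2013)

## Appendix A. Proof of Theorem 1: ARL

We compare the maximum over $p$ with an average, using the simplex-shrinking argument of [3].

Fix $m$ and $R$, and note that $|\mathcal Z|\le(2R^{11}+1)^m\le R^{13m}$. Let the $X_n$ be i.i.d. with law $\mu$, and put $\Lambda(p)=\sum_n\log L_p(X_n)$. Then $\Lambda$ is concave and $\mathbb Ee^{\Lambda(p)}=1$. Define
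$$\mathcal B=\Big\{p\ge0:\ \sum_zp_z\le e^{-2R^2}/\sqrt N\Big\}\subset\mathcal P .$$
Its volume is at least $e^{-3R^2|\mathcal Z|}$ times that of $\mathcal P$.

Let $p\in\mathcal B$. Then $Q_p\ge1/2$. Since $\int(\ell_z-1)^2d\mu\le e^{4R^2}$, we also have $\int(Q_p-1)^2d\mu\le1/N$. Hence
$$\int Q_p^{-1}d\mu=1+\int\frac{(Q_p-1)^2}{Q_p}\,d\mu\le1+\frac2N .$$
As $L_p\ge Q_p/(1+1/N)$, it follows that $\mathbb Ee^{-\Lambda(p)}\le e^3$.

Let $\bar\Lambda$ be the average of $\Lambda$ over $\mathcal B$, and let $W$ be the average of $e^\Lambda$ over $\mathcal P$. Then $\mathbb EW=1$, and $\mathbb Ee^{-\bar\Lambda}\le e^3$ by Jensen's inequality. Let $\hat p$ maximize $\Lambda$, and restrict the integral defining $W$ to $(1-1/R)\hat p+\mathcal B/R$. Concavity and Jensen's inequality give
$$W\ge(Re^{3R^2})^{-|\mathcal Z|}\exp\{(1-1/R)\Lambda_{m,R}+\bar\Lambda/R\}.$$
Rearrange, raise to the power $R/(R+1)$, and apply Hölder's inequality. The result is
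$$\mathbb E\exp\Big\{\frac{R-1}{R+1}\Lambda_{m,R}\Big\}\le e\,(Re^{3R^2})^{|\mathcal Z|}\le\exp(R^{17m}).$$
Therefore $\mathbb Ee^{S_m}\le\sum_{R\ge2}\exp(-R^{17m})\le8^{-m}$.

At most $t/h$ multiples of $h$ lie in $[1,t]$. By Markov's inequality and a union bound,
$$\mathbb P_\infty\{T_{\rm EB}\le t\}\le\sum_h\frac th\,e^{-b_h}\sum_m8^{-m}\le\frac t{7\gamma}\sum_{i\ge0}(1+i\log2)^{-2}\le\frac t{2\gamma}.$$
Finally, $\mathbb E_\infty T_{\rm EB}\ge\int_0^{2\gamma}\{1-t/(2\gamma)\}\,dt=\gamma$. ∎

## Appendix B. Information inequalities

Throughout, $Z$ is standard normal noise, independent of everything else.

Let $\Theta=(\Theta_1,\dots,\Theta_l)$ be a random vector with finitely many values, split into blocks. Let $Y_s=(\sqrt{s_i}\,\Theta_i)_i+Z$, and let $\Psi(s)$ be the KL divergence of the law of $Y_s$ from $\mu$. The I-MMSE formula [8], applied to one block conditionally on the observations of the others, gives
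$$\partial_i\Psi(s)=\tfrac12\,\mathbb E\big|\mathbb E[\Theta_i\mid Y_s]\big|^2. \tag{6}$$
The right side is continuous. It is also nondecreasing in each coordinate of $s$, because lowering $s$ amounts to adding noise.

For a list $\mathbf v$, take $\Theta=(\sigma_nv_{I_n})_{n\le N}$, where the $\sigma_n$ are independent and uniform on $\mathbb S$. If the indices $I_n$ are i.i.d. uniform, the divergence of $\Theta+Z$ from $\mu$ is $J(\mathbf v)$. If $(I_n)$ is a uniform permutation, we call it $D(\mathbf v)$. Neither quantity increases when one orthogonal projection is applied to all the $v_n$.

Let $\mathcal I$ stand for $J$ or $D$. Let $\mathcal L$ be the corresponding $\mu$-density of $\Theta+Z$, and put $F_{\mathcal I}=\int|\nabla\mathcal L|^2/\mathcal L\,d\mu$. Since $\nabla\log\mathcal L$ is the posterior mean of $\Theta$, (6) shows that $s\mapsto\mathcal I(\sqrt s\,\mathbf v)$ is convex, vanishes at $0$, and has derivative $F_{\mathcal I}(\mathbf v)/2$ at $1$. Thus, for $\lambda>1$,
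$$\lambda^2\mathcal I(\mathbf v)\le\mathcal I(\lambda\mathbf v),\qquad 2\,\mathcal I(\mathbf v)\le F_{\mathcal I}(\mathbf v)\le\frac{2\,\mathcal I(\lambda\mathbf v)}{\lambda^2-1}. \tag{7}$$
We write $F=F_J=N\int|\nabla L_{\mathbf v}|^2/L_{\mathbf v}\,d\mu$.

**Lemma 2 (Scalar comparison).**

*(a) $J(\mathbf v)\le J(|v_1|,\dots,|v_N|)$.*

*(b) If $|w|\le1$ and $\langle w,v_n\rangle\ge r_n\ge0$ for all $n$, then $J(\mathbf v)\ge J(r_1,\dots,r_N)$.*

*Proof.* (a) Under $\mu$, the variable $\ell_{v_n}$ has the law of $\ell_{|v_n|}(Z)$ with scalar $Z$. The latter variables are nondecreasing functions of one common variable, $Z$ or $|Z|$. Among sums with given marginals, such a comonotone sum maximizes the mean of every convex function [18]. Apply this to $u\log u$.

(b) We may assume $|w|=1$. Project on $w$ and use the variational formula for KL divergence. This gives
$$J(\mathbf v)\ge\sum_n\mathbb E\log L_{\mathbf r}(\langle w,v_n\rangle+Z).$$
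The function $\log L_{\mathbf r}$ is either nondecreasing, or even and convex. In both cases $a\mapsto\mathbb E\log L_{\mathbf r}(a+Z)$ is nondecreasing on $[0,\infty)$, so the sum is at least $J(\mathbf r)$. ∎

The next lemma says that when all signals lie in a cone, the information along the axis controls the information in every other direction.

**Lemma 3 (Cone inequality).** *Let $(V,\xi)$ be a pair of random vectors with finitely many values, and let $a\ge0$ be the last coordinate of $V$. Suppose that $|V|\le Ka$ and $|\xi|\le a$, where $K\ge1$. Let $\sigma$ be independent and uniform on $\mathbb S$. Put $Y=\sigma V+Z$ and $A=\mathbb E(\mathbb E[\sigma a\mid Y])^2$. Then each of*
$$\text{(a) }\big(\mathbb E\min(a,a^k)\big)^2,\qquad\text{(b) }\mathbb E\big(\mathbb E[a\mathbb 1\{a\ge1/K\}\mid Y]\big)^2,\qquad\text{(c) }\mathbb E\big|\mathbb E[\sigma\xi\mid Y]\big|^2$$
*is at most $C_KA$, where $C_K$ depends only on $K$.*

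*Proof.* If $\mathbb S=\{+1\}$, all three are at most $A$. So let $\mathbb S=\{\pm1\}$. Write $\alpha=\sigma a$ and $\hat\alpha=\mathbb E[\alpha\mid Y]$, and write $Y=(Y',y)$, where $y$ is the last coordinate.

(a) With $\Phi$ the normal distribution function,
$$\mathbb E[a(2\Phi(a)-1)\mid Y']=\mathbb E[\alpha\operatorname{sgn}y\mid Y']\le\mathbb E[\hat\alpha^2\mid Y']^{1/2}. \tag{8}$$
Take expectations, and use $a(2\Phi(a)-1)\ge\frac12\min(a,a^2)$.

(b) Let $\psi(\alpha)=(\alpha-\frac1{2K})_+$ and $u=\mathbb E[\psi(\alpha)\mid Y]$. Both $\psi(\alpha)$ and $\alpha-\psi(\alpha)$ are nondecreasing in $\alpha$. The normal location family has monotone likelihood ratio, so for fixed $Y'$ both $u$ and $\hat\alpha-u$ are nondecreasing in $y$. Their conditional covariance is therefore nonnegative, and
$$\operatorname{Var}(u\mid Y')\le\operatorname{Var}(\hat\alpha\mid Y').$$
By (8), we also have $\mathbb E[u\mid Y']^2\le C_K\mathbb E[\hat\alpha^2\mid Y']$. Hence $\mathbb Eu^2\le C_KA$. The same holds for $\psi(-\alpha)$, and $a\mathbb 1\{a\ge1/K\}\le2\psi(\alpha)+2\psi(-\alpha)$.

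(c) By (b), it suffices to bound $U=\mathbb E|\mathbb E[\sigma\xi\mathbb 1_E\mid Y]|^2$, where $E=\{a<1/K\}$.

If $\mathbb P(E)<1/2$, then $U\le1$ and $\mathbb E\min(a,a^2)\ge1/(2K^2)$, so (a) gives the bound.

Now let $\mathbb P(E)\ge1/2$. On $E$ we have $|V|\le1$, so the $\mu$-density $L$ of $Y$ is at least $e^{-1/2}/2$. Moreover,
$$\mathbb E[\sigma\xi\mathbb 1_E\mid Y=x]=L(x)^{-1}\,\mathbb E\big[\xi\mathbb 1_Ee^{-|V|^2/2}\sinh\langle V,x\rangle\big].$$
With tildes denoting an independent copy, this gives
$$U\le2e^{1/2}\,\mathbb E\big[\langle\xi,\tilde\xi\rangle\sinh\langle V,\tilde V\rangle\mathbb 1_E\mathbb 1_{\tilde E}\big]\le4K^2\big(\mathbb E[a^2\mathbb 1_E]\big)^2 .$$
Part (a) completes the proof. ∎

Let $\mathcal K_m=\{v\in\mathbb R^m:0\le v^{(1)}\le\dots\le v^{(m)}\}$. Given $f$, $h$, $m$ and an offset $o\ge0$, let $\mathbf v[o]\in\mathcal K_m^N$ be the list of block sums
$$v_n^{(l)}=h^{-1/2}\sum_{i=1}^hf_n(o+(l-1)h+i).$$

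**Lemma 4 (Exchange inequality).** *For every $\varepsilon\in(0,1)$ there are $\lambda>1$ and $m_0$ with the following property. For every $t\ge1$ there are a power of two $h\le t$ and an integer $m\le m_0$ with*
$$t\le mh,\qquad(m+1)h-1\le\lceil(1+\varepsilon)t\rceil,$$
*such that, for every $N$ and $f$:*

*(a) $\mathcal I(\lambda f^t)\le\mathcal I(\mathbf v[o]/\lambda)$ for $0\le o<h$ and $\mathcal I\in\{J,D\}$;*

*(b) $J(f^t)\le J(\mathbf v[o]/\lambda)$ for $o\ge t$.*

*Proof.* Put $\varepsilon'=\varepsilon/3$.

*Step 1: an abstract comparison.* We show that there are $\lambda\in(1,\sqrt{1+\varepsilon'}]$ and $\eta\in(0,1]$, depending only on $\varepsilon$, with the following property. For any vectors $u_n,e_n$ and numbers $a_n\ge0$ with $|u_n|\le\sqrt{2/\varepsilon'}\,a_n$ and $|e_n|\le\eta a_n$,
$$\mathcal I\big(\lambda(u_n,e_n)_n\big)\le\mathcal I\big(\lambda^{-1}(u_n,a_n)_n\big). \tag{9}$$

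Let $\Psi(s)=\mathcal I((\sqrt{s_1}u_n,\sqrt{s_2}e_n,\sqrt{s_3}a_n)_n)$. For $s_1,s_2\le2$ and $s_3\in[\frac14,\frac12]$, these vectors satisfy the cone condition of Lemma 3, with $K$ depending only on $\varepsilon$.

Fix a sensor $n$ and condition on the observations of all other sensors. The sign $\sigma_n$ remains uniform and independent of $I_n$, so Lemma 3(c) applies conditionally. Use it with $\xi=\sqrt{s_3\varepsilon'/2}\;u_{I_n}$ and with $\xi=\sqrt{s_3}\,e_{I_n}/\eta$. Taking expectations, summing over $n$ and using (6), we obtain
$$\partial_1\Psi\le C\,\partial_3\Psi,\qquad\partial_2\Psi\le C\eta^2\,\partial_3\Psi,\qquad C=C(\varepsilon).$$

Along the segment from $(\lambda^2,\lambda^2,\frac14)$ to $(\lambda^{-2},0,\frac12)$, the derivative of $\Psi$ is therefore at least
$$\{\tfrac14-C(\lambda^2-\lambda^{-2})-C\eta^2\lambda^2\}\,\partial_3\Psi .$$
Choose $\lambda-1$ and $\eta$ so small that this is nonnegative. Since $\Psi$ is nondecreasing in each argument,
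$$\Psi(\lambda^2,\lambda^2,0)\le\Psi(\lambda^2,\lambda^2,\tfrac14)\le\Psi(\lambda^{-2},0,\tfrac12)\le\Psi(\lambda^{-2},0,\lambda^{-2}).$$
This is (9).

*Step 2: the blocks.* Let $\delta=\eta^2\varepsilon'/2$, and let $h$ be the largest power of two not exceeding $\max(1,\delta t)$. Put
$$m_1=\lceil t/h\rceil,\qquad m_2=\lceil\varepsilon't/h\rceil,\qquad m=m_1+m_2 .$$
Then $m\le4/\delta+2$ and $mh\ge(1+\varepsilon')t$. If $h=1$, then $m=t+\lceil\varepsilon't\rceil$. Otherwise $(m+1)h\le(1+\varepsilon'+3\delta)t$. In both cases the stated bounds on $m$ and $h$ hold.

*Step 3: proof of (a).* Let $t_1=o+m_1h$, so that $t\le t_1\le2t$. Let $u_n$ consist of the first $m_1$ block sums. Let $e_n$ be the component of $f_n^{t_1}$ orthogonal to the indicators of these blocks. Put
$$a_n=m_2^{-1/2}\sum_{l>m_1}v_n^{(l)}\ \ge\ \sqrt{\varepsilon't}\,f_n(t_1).$$
Then $|u_n|\le\sqrt{2t}\,f_n(t_1)\le\sqrt{2/\varepsilon'}\,a_n$. If $h=1$, then $e_n=0$. Otherwise, by monotonicity,
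$$|e_n|^2\le hf_n(o)^2+h\sum_{l\le m_1}\{f_n(o+lh)-f_n(o+(l-1)h)\}^2\le hf_n(t_1)^2\le\eta^2a_n^2 .$$
So (9) applies. Since $f_n^t$ is a projection of $(u_n,e_n)$, and $(u_n,a_n)$ is a projection of $v_n$, part (a) follows.

*Step 4: proof of (b).* For $o\ge t$, the inner product of $v_n$ with $m^{-1/2}(1,\dots,1)$ is at least $\sqrt{mh}\,f_n(t)\ge\lambda|f^t_n|$. Apply both parts of Lemma 2. ∎

From now on, $C$ denotes constants that depend only on $m$, unless stated otherwise. For $\mathbf v\in\mathcal K_m^N$, write
$$L=L_{\mathbf v},\qquad q=\frac1N\sum_n\min(|v_n|,|v_n|^k),\qquad H(u,w)=(\sqrt u-\sqrt w)^2 .$$
We will use the bounds
$$Nq^2\le CF,\qquad N\int\frac1L\Big(\frac1N\sum_{|v_n|>1}|v_n|\ell_{v_n}\Big)^2d\mu\le CF, \tag{10}$$
$$N\int(1+|x|^2)H(L,1)\,d\mu\le CF. \tag{11}$$
The bounds (10) are Lemma 3(a) and (b) with $K=\sqrt m$. For (11), let $G=\sqrt L-1$. Integration by parts gives $\int|x|^2G^2d\mu=m\int G^2d\mu+2\int G\langle x,\nabla G\rangle\,d\mu$, and hence
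$$\int|x|^2G^2d\mu\le2m\int G^2d\mu+4\int|\nabla G|^2d\mu .$$
Here $4N\int|\nabla G|^2d\mu=F$, and $N\int G^2d\mu\le J\le F/2$ by (7).

## Appendix C. Proof of Theorem 2: delay

**Lemma 5 (Approximation).** *Let $\mathbf v\in\mathcal K_m^N$ and $R\ge2$. There is $p\ge0$ with $\sum_zp_z\le\min(1,R^8q)$ such that*
$$N\int L\log(L/L_p)\,d\mu\le C\,\Gamma\,(1+F/R),\qquad\text{where }\Gamma=\log\{(2+F)R\}.$$

*Proof.* *Step 1: construction.* Let $z(v)$ be $v$ rounded down to $R^{-10}\mathbb Z^m$. Replace each $\ell_v$, $v=v_n$, by a function $\tilde\ell_v$ as follows.

- If $|v|>2R$ (*large*), let $\tilde\ell_v=1$.
- If $R^{-4}\le|v|\le2R$ (*medium*), let $\tilde\ell_v=\ell_{z(v)}$.
- If $|v|<R^{-4}$ (*small*), let $\tilde\ell_v=1+(R^4|v|)^k(\ell_{z(w)}-1)$, where $w=R^{-4}v/|v|$. For $v=0$, let $\tilde\ell_v=1$.

Let $\tilde L$ be the average of the $\tilde\ell_{v_n}$. It is a mixture that puts weight at most $R^8q$ on $\mathcal Z$ and the rest on the constant $1$. Define $p$ by $Q_p=(1-1/R)\tilde L+1/R$, and put
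$$L'=Q_p+\ell_\infty/N=(1+1/N)L_p .$$

*Step 2: the distance from $L$ to $\tilde L$.* Let $|x|\le10R$. For $|v|\le2R$ we have $|\ell_{z(v)}-\ell_v|\le CR^{-9}\ell_v$. For a unit vector $e$ and $0\le r\le R^{-4}$, Taylor's formula gives
$$\ell_{re}(x)=1+c(x,e)\,r^k+O((rR)^{k+1}),\qquad|c(x,e)|\le CR^k .$$
Hence small signals satisfy $|\tilde\ell_v-\ell_v|\le C|v|^k/R$ and $\ell_v\ge1-CR^2|v|^k$. The fraction of signals that are not small is at most $R^8q$. It follows that
$$\frac1N\sum_{\rm medium}\ell_{v_n}\le L-1+CR^8q .$$
Let $\bar L$ be $L$ with the large signals replaced by $0$. The preceding bounds give
$$|\tilde L-\bar L|\le\frac CR\{(L-1)_++q\}\qquad\text{for }|x|\le10R. \tag{12}$$

If $|x|\le R$, then $\ell_v(x)\le1$ for large $v$, so $0\le\bar L-L\le q/R$. Thus (12) holds with $L$ in place of $\bar L$. Where $L\ge1/2$, use $H(L,\tilde L)\le(L-\tilde L)^2/L$. Where $L<1/2$, use $H(L,\tilde L)\le|L-\tilde L|$ and note that $H(L,1)$ is bounded away from zero. In both cases,
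$$H(L,\tilde L)\le\frac CR\{H(L,1)+q^2\}\qquad\text{for }|x|\le R. \tag{13}$$

If $R<|x|\le10R$, combine (12) with $\bar L\le L+q$ and $\tilde L\ge1-R^8q$ to get $|\tilde L-1|\le C|L-1|+CR^8q$. If $|x|>10R$, then $|\tilde L-1|\le R^8q\,e^{2R|x|}\le R^8q\,e^{|x|^2/5}$. Now $H(u,1)$ is comparable to $\min(|u-1|,|u-1|^2)$, and $H(L,\tilde L)\le2H(L,1)+2H(\tilde L,1)$. Therefore
$$H(L,\tilde L)\le C\,H(L,1)+CR^{16}q^2e^{2|x|^2/5}\qquad\text{for }|x|>R. \tag{14}$$

*Step 3: the ratio $L/L'$.* We claim that
$$1+\log_+(L/L')\le C(\Gamma+|x|^2/R^2). \tag{15}$$
If $L(x)\le4$, this follows from $L'\ge1/R$.

Otherwise $L(x_\circ)\ge L(x)>4$. Since $L$ is convex, $L\ge L(x_\circ)$ on half of the ball of radius $1/(1+|x_\circ|)$ around $x_\circ$. On that half-ball, $H(L,1)\ge L(x)/4$, and the normal density is at least $e^{-|x_\circ|^2/2}/C$. So (11) gives
$$NL(x)\le CF(1+|x|)^me^{|x_\circ|^2/2}.$$
On the other hand, $NL'\ge\ell_\infty\ge R^{-m}\exp\{(1-R^{-2})|x_\circ|^2/2\}$. Since $\log(1+|x|)\le\log R+|x|/R$, we obtain (15).

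*Step 4: integration.* We use the elementary inequality
$$u\log(u/w)-u+w\le C\,H(u,w)\{1+\log_+(u/w)\}.$$
Since $\int L'd\mu=1+1/N$ and $\log(1+1/N)\le1/N$, it gives, together with (15),
$$N\int L\log\frac L{L_p}\,d\mu\le CN\int\Big(\Gamma+\frac{|x|^2}{R^2}\Big)H(L,L')\,d\mu .$$
The function $H$ is convex and homogeneous, so
$$H(L,L')\le H(L,\tilde L)+H(L,1)/R+\ell_\infty/N .$$
The third term contributes at most $C\Gamma$, because $\int|x|^2\ell_\infty\,d\mu\le mR^2$. The second contributes at most $C\Gamma F/R$, by (11).

For the first term, bound the weight $\Gamma+|x|^2/R^2$ by $2\Gamma$ on $|x|\le R$ and by $2\Gamma|x|^2/R^2$ elsewhere. Then use (13), (14), (10), (11) and
$$R^{16}\int_{|x|>R}|x|^2e^{2|x|^2/5}d\mu\le C .$$
The contribution is again at most $C\Gamma F/R$. ∎

**Lemma 6 (Power).** *Fix $m$ and $\lambda>1$. Let $X_n=\sigma_nv_n+Z_n$, with $\mathbf v\in\mathcal K^N_m$ and fixed $\sigma_n\in\mathbb S$. If $J(\mathbf v/\lambda)\ge b$, then $\mathbb P\{S_m(X)<\sqrt\lambda\,b\}\to0$ as $b\to\infty$, uniformly in $N$ and $\mathbf v$.*

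*Proof.* Here constants may also depend on $\lambda$. The signs do not affect the law of $S_m$, so take $\sigma_n=1$.

The probability in question does not decrease when $\mathbf v$ is multiplied by a factor in $[0,1]$. For known direction, this holds because $S_m$ is nondecreasing in every coordinate. For unknown direction, $S_m$ is convex and even, because $L_p$ is a nonnegative combination of even log-convex functions. Anderson's inequality [2] then applies. It states that, for a symmetric convex set $E$, the probability $\mathbb P\{Z+\theta x\in E\}$ is nonincreasing in $\theta\ge0$. So it suffices to prove the claim for $\sqrt s\,\mathbf v$ with some $s\le1$.

Let $j(s)=J(\sqrt s\,\mathbf v)$. By (7), $j\ge\lambda b$ on $[1/\lambda,1]$. For $b\ge e$,
$$\int_{1/\lambda}^1\frac{j'(s)}{j(s)\log^2j(s)}\,ds\le\frac1{\log(\lambda b)}\le1 .$$
Hence some $s$ in this interval has $j'(s)\le Cj(s)\log^2j(s)$. Since $F(\sqrt s\,\mathbf v)=2sj'(s)$, after replacing $\mathbf v$ by $\sqrt s\,\mathbf v$ we have
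$$J\ge\lambda b,\qquad F\le CJ\log^2J .$$

Take $R=\lceil\log^4J\rceil$, and take $p$ from Lemma 5. By (10), $R^8q\le e^R/\sqrt N$ for large $b$, so $p\in\mathcal P$. Write
$$\sum_n\log L_p(X_n)=U-Y,\qquad U=\sum_n\log L(X_n).$$
We have $\mathbb EU=J$. The Gaussian Poincaré inequality gives $\operatorname{Var}U\le F=o(J^2)$.

Lemma 5 gives $\mathbb EY=O(J/\log J)$. By the inequality between arithmetic and geometric means,
$$\mathbb Ee^{-Y}=\prod_n\int\ell_{v_n}\frac{L_p}L\,d\mu\le\Big(\int L_p\,d\mu\Big)^N=1 .$$
So $\mathbb EY_+\le\mathbb EY+1=o(J)$.

By the inequalities of Chebyshev and Markov, $\Lambda_{m,R}\ge(1-o(1))J$ with probability tending to one. Since $R\to\infty$ and $R^{18m}=o(J)$, the same is true of $S_m$. All these estimates are uniform in $N$ and $\mathbf v$, and $J\ge\lambda b$. ∎

*Proof of Theorem 2.* Apply Lemma 4 with $t=\tau$, and let $b=\log(\gamma/\tau)$, so that $J(f^\tau)\ge b$. Choose $o\in[0,h)$ so that $h$ divides $\kappa+o$.

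Consider the consecutive windows of length $mh$ that start after time $\kappa+o$. Each of them is examined by (3). Up to labels and signs, their mean vectors are $\mathbf v[o],\mathbf v[o+mh],\dots$. By Lemma 4(a) for the first window and Lemma 4(b) for the others, each satisfies $J(\mathbf v/\lambda)\ge b$.

Since $h\ge\tau/m_0$, we have $b_h\le\sqrt\lambda\,b$ once $b$ is large. By Lemma 6, applied to the finitely many $m\le m_0$, each window fails to raise an alarm with probability at most $\varepsilon$ once $b\ge\log M$, where $M$ depends only on $\varepsilon$.

The windows are independent of one another and of $\mathcal F_\kappa$. The first $j$ of them end by time $\kappa+j\lceil(1+\varepsilon)\tau\rceil$. This proves the tail bound, and summing it gives the bound on the EDD. ∎

## Appendix D. Proofs for optimality

**Lemma 7 (Permutation mixtures).** *Let $\theta=m/(m+1)$. Every $\mathbf v\in\mathcal K_m^N$ satisfies $D(\mathbf v)\le J(\mathbf v)+C(1+F^\theta)$.*

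*Proof.* Write $\ell_i=\ell_{v_i}$ and $\xi_i=\ell_i/L$, and let $E_i$ denote expectation under $\ell_i\,d\mu$.

Apply the chain rule to $D$, and condition each term further on the labels already drawn. By convexity,
$$D\le\sum_{j=1}^N\int\mathbb E[L_{(j)}\log L_{(j)}]\,d\mu,$$
where $L_{(j)}$ is the mean of $j$ of the $\ell_i$ sampled without replacement. Sampling with replacement can only increase the expectation of a convex function of the sample mean [11, Theorem 4]. For such a sample, symmetry and Jensen's inequality give
$$\mathbb E[L_{(j)}\log L_{(j)}]\le\frac1N\sum_i\ell_i\log\frac{\ell_i+(j-1)L}j .$$
Therefore
$$D-J\le\frac1N\sum_{i,j}E_i\log\Big(1+\frac{\xi_i-1}j\Big).$$

Let $\mathcal W=\{i:|v_i|\le1\}$. For $i\in\mathcal W$, bound the logarithm by $(\xi_i-1)/j$. For the other $i$, bound it by $\theta^{-1}(\xi_i/j)^\theta$. Summing over $j$ and using $E_i\xi_i\ge1$, we get
$$D-J\le\frac{1+\log N}N\sum_{i\in\mathcal W}(E_i\xi_i-1)+C\sum_{i\notin\mathcal W}E_i(\xi_i/N)^\theta. \tag{16}$$
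For $r\ge1$ we have
$$E_i(\ell_i/\ell_j)^r\le\exp\{r(r+1)|v_i-v_j|^2/2\}. \tag{17}$$
This is an equality for known direction. For unknown direction it follows from the joint convexity of $(u,w)\mapsto u^{r+1}/w^r$.

*The first sum in (16).* Assume that $\mathcal W$ is nonempty. Convexity of $1/u$ gives $\xi_i\le N|\mathcal W|^{-2}\sum_{j\in\mathcal W}\ell_i/\ell_j$. By (17),
$$\frac1N\sum_{i\in\mathcal W}(E_i\xi_i-1)\le1-\frac{|\mathcal W|}N+\frac C{|\mathcal W|}\sum_{i\in\mathcal W}|v_i|^2\le Cq .$$
For the last inequality, note that $1-|\mathcal W|/N\le q$, so either $|\mathcal W|\ge N/2$ or $q\ge1/2$. By (10), the first term of (16) is at most $C(1+\log N)\sqrt{F/N}\le C\sqrt F$.

*The second sum in (16).* Group the indices $i\notin\mathcal W$ according to the unit lattice cube $Q$ that contains $v_i$. Let $n_Q$ be the size of a group, and let $r_Q=\max(1,\operatorname{dist}(0,Q))$. Put
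$$w_Q=\sum_{i\in Q}\xi_i/N,\qquad V_Q=\sum_{i\in Q}E_iw_Q=N\int w_Q^2L\,d\mu .$$
Expanding the square in (10) shows that $\sum_Qr_Q^2V_Q\le CF$.

For $i\in Q$ we have $\xi_i/N=w_Q\,\ell_i/\sum_{j\in Q}\ell_j$. By Jensen's inequality and (17), the last ratio has $m$th moment at most $Cn_Q^{-m}$ under $E_i$. Since $\theta/(1-\theta)=m$, Hölder's inequality gives
$$\sum_{i\in Q}E_i(\xi_i/N)^\theta\le Cn_Q^{-\theta}\sum_{i\in Q}(E_iw_Q)^\theta\le Cn_Q^{1-2\theta}V_Q^\theta\le CV_Q^\theta .$$
A second application of Hölder's inequality gives
$$\sum_QV_Q^\theta\le\Big(\sum_Qr_Q^2V_Q\Big)^\theta\Big(\sum_Qr_Q^{-2m}\Big)^{1-\theta}\le CF^\theta .\qquad∎$$

*Proof of Theorem 3.* Let $t=\lfloor(1-\varepsilon)(\tau-1)\rfloor$. There is nothing to prove if $t=0$. Otherwise put $b=\log(\gamma/t)\ge\log M$. In this proof, constants depend only on $\varepsilon$.

Apply Lemma 4 and let $\mathbf v=\mathbf v[0]$. Since $t\le mh\le\tau-1$, definition (2) gives $J(\mathbf v)\le J(f^{mh})\le b$. By Lemma 4(a), Lemma 7 and (7),
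$$D(\lambda f^t)\le D(\mathbf v/\lambda)\le b/\lambda^2+C(1+b^\theta)\le b/\lambda$$
when $M$ is large.

Let $\mathcal L$ be the likelihood ratio of the first $t$ post-change observations, averaged over permutations and signs. By symmetry, $\log\mathcal L$ has the same law under every $g\in[f]$. Its mean is $D(f^t)\le b/\lambda$. By the Poincaré inequality and (7), its variance is at most $F_D(f^t)\le Cb$. Hence $\log\mathcal L$ exceeds $b/\sqrt\lambda$ with probability at most $C/b$.

We finish with the change of measure used by Lai [14]. There is a $\kappa$ with $\mathbb P_\infty\{T>\kappa\}>0$ and
$$\mathbb P_\infty\{T\le\kappa+t\mid T>\kappa\}\le t/\gamma=e^{-b}.$$
Otherwise we would have $\mathbb P_\infty\{T>jt\}<(1-t/\gamma)^j$ for all $j\ge1$, and so $\mathbb E_\infty T<\gamma$.

Let $\bar{\mathbb P}$ be the average of $\mathbb P^g_\kappa$ over $g\in[f]$. The event $\{T>\kappa\}$ has the same probability under all these measures and is independent of $\mathcal L$. Splitting according to whether $\log\mathcal L\le b/\sqrt\lambda$, we get
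$$\bar{\mathbb P}\{T\le\kappa+t\mid T>\kappa\}\le e^{b/\sqrt\lambda}e^{-b}+C/b\le\varepsilon$$
for large $M$. The same bound therefore holds for at least one $g\in[f]$. ∎

*Proof of Corollary 1.* Fix $\varepsilon\in(0,1)$. Once $\gamma/\tau$ is large, Theorems 2 and 3 place all three quantities between
$$(1-\varepsilon)^{r+1}(\tau-1)^r\qquad\text{and}\qquad\lceil(1+\varepsilon)\tau\rceil^r\sum_{j\ge0}(j+1)^r\varepsilon^j .$$
Divide by $\tau^r$, pass to the limit, and let $\varepsilon\to0$. ∎

*Proof of Lemma 1.* Write $a=1-d$. For $d\ge1$ the right side of (4) vanishes, so assume $0<a\le1$.

*Steps.* We have $\int\omega_0^2=\frac14\log e^2+\frac12=1$. The left side of (4) equals $\sqrt a$ if $a\ge e^{-2}$. If $a<e^{-2}$, it equals $(ea+e^{-1})/2\ge\sqrt a$. The function $\omega_0$ is positive and nondecreasing, and it is constant beyond $1-e^{-2}$. This gives the required measure $\nu_0$.

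*Ramps.* Define the cubics
$$P_c(u)=1+\tfrac32(u-1)+\tfrac38(u-1)^2-c(u-1)^3,\qquad c_\pm=\frac{\sqrt2\pm1}{16}.$$
Direct expansion gives
$$P_c(x^2)-x^3=(x^2-1)^3\{\chi(x)-c\},\qquad\chi(x)=\frac{3x+1}{8(x+1)^3}. \tag{18}$$
The function $\chi$ decreases on $[0,\infty)$, with $\chi(0)=\frac18<c_+$ and $\chi(1+\sqrt2)=c_-$. One also checks that
$$P_{c_+}(-\beta)=P'_{c_+}(-\beta)=0,\qquad P''_{c_+}(-\beta)=\tfrac34(1+\sqrt2),\qquad P''_{c_-}(1/\beta)=0 .$$

Recall that $a_1=\beta=(1+\sqrt2)^{-2}$, $a_0=\beta e^{-2\beta/3}$ and $\rho_1=1+\beta a_0$. Define the $C^2$ function
$$B(a)=\begin{cases}a_0^{3/2}P_{c_+}(a/a_0),&-\beta a_0\le a\le a_0,\\ a^{3/2},&a_0\le a\le a_1,\\ a_1^{3/2}P_{c_-}(a/a_1),&a_1\le a\le1,\end{cases}$$
and put $\omega_1(u)=B''(1-u)/\sqrt3$.

Both $B$ and $B'$ vanish at the left endpoint, so the left side of (4) equals $B(a)/\sqrt3$. The right side equals $a^{3/2}/\sqrt3$. By (18), $B(a)\ge a^{3/2}$ on $[0,1]$, with equality on $[a_0,a_1]\cup\{1\}$. This proves (4).

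The three pieces of $B$ contribute
$$\int(B'')^2=\tfrac3{16}(8+2\sqrt2)+\tfrac3{16}(6-4\sqrt2)+\tfrac3{16}(2+2\sqrt2)=3,$$
so $\int\omega_1^2=1$.

Finally, since $c_+>\frac1{16}>c_->0$, the function $B'''$ is negative and nondecreasing, and it is constant on each side of $[a_0,a_1]$. Hence $\omega_1$ is increasing and convex, with $\omega_1(0)=0$. It is therefore a mixture of ramps with onsets in $\{0\}\cup[1-a_1,1-a_0]$, and the onset $0$ has positive mass. ∎

*Proof of Theorem 4.* The inequality $\tau^\circ\le\tau$ follows from Lemma 2(a).

By Minkowski's inequality, (4) extends to all nonnegative combinations $\varphi$ of the functions $\phi^i_d$. After rescaling time, with $\omega_{i,s}(u)=s^{-1/2}\omega_i(u/s)$ on $[0,\rho_is]$ and zero elsewhere, it reads
$$\int\omega_{i,s}\,\varphi\ \ge\ \|\varphi\|_{L^2[0,s]}. \tag{19}$$
Let $w(j)=\int_{j-1}^j\omega_{i,s}$ for $1\le j\le t'=\lceil\rho_is\rceil$. Then $|w|\le1$, and
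$$\langle w,f_n^{t'}\rangle=\int\omega_{i,s}(u)f_n(\lceil u\rceil)\,du .$$

(i) Take $i=0$, $s=t=\tau^\circ$ and $\varphi(u)=f_n(\lceil u\rceil)$. Then (19) gives $\langle w,f^{t'}_n\rangle\ge|f^t_n|$ for all $n$. By Lemma 2(b),
$$J(f^{t'})\ge J^\circ(t)\ge\log(\gamma/t'),$$
so $\tau\le t'$.

(ii) Take $i=1$, $t=\tau^\circ$ and $s=t+1$, and let $\varphi$ be the piecewise linear interpolant of $f_n$. It is a nonnegative combination of ramps. It satisfies $\varphi(u)\le f_n(\lceil u\rceil)$ and $\|\varphi\|_{L^2[0,t+1]}\ge|f^t_n|$. Conclude as in (i).

(iii) Fix $i$ and $1<\rho<\rho_i$. By the last assertion of Lemma 1,
$$\int\|\phi^i_d\|_{L^2[0,1]}\,\nu_i(\mathrm dd)=\int\omega_i^2=1>\|\omega_i\|_{L^2[0,\rho]} .$$
Approximating $\nu_i$ by a finite sum, we find $c_1,\dots,c_l>0$ and rational $0=d_1<\dots<d_l<1$ such that
$$\sum_jc_j\|\phi^i_{d_j}\|_{L^2[0,1]}>\Big\|\sum_jc_j\phi^i_{d_j}\Big\|_{L^2[0,\rho]} .$$

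Let $t$ be any sufficiently large common multiple of the denominators of the $d_j$, and put $t'=\lceil\rho t\rceil$. The sequences $g_j=c_j\phi^i_{d_j}(\cdot/t)$ are steps or ramps with integer lags. By convergence of Riemann sums, $\sum_j|g_j^t|>|\sum_jg_j^{t'}|$.

Let $f$ consist of $N/l$ copies of each $\delta g_j$. By (5) with $k=1$, we can fix $\delta>0$ so small that
$$J^\circ(t)/N>J(f^{t'})/N .$$
Neither side depends on $N$.

Set $\gamma=te^{J^\circ(t)}$, so that $\tau^\circ=t$. For large $N$ we have
$$J(f^{t'})<J^\circ(t)-\log(t'/t)=\log(\gamma/t'),$$
and hence $\tau>t'\ge\rho\tau^\circ$. By (i), $\gamma/\tau\to\infty$ as $N\to\infty$. Letting $t\to\infty$, with $N$ large enough for each $t$, gives the required sequence. ∎
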